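\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gr}{gr}

\begin{document}

\title{Private Matrix Multiplication From MDS-Coded Storage With a Quadratic Recovery Threshold Over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Private and Secure Matrix Multiplication (PSMM), in which a master multiplies its own matrix by one of $V$ matrices stored with an $(N,K)$ Maximum-Distance-Separable (MDS) code. Its matrix must be hidden from any $S$ servers, and its choice from any $T$ servers. When each server receives a fraction $1/(LK)$ of the input and returns a fraction $1/(LM)$ of the output, the strategy of Zhu, Li and Li needs more than $LKM$ responses.

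Using a different MDS code and more server computation, we show that $P=LK+LM+K+S+T-2$ responses suffice over $\F_{q^t}$, where $q\ge N\ge P$ and $t\geq2$ is divisible by $LK$ and $LM$. For $V\ge4P^4$, this threshold is exactly optimal among linear strategies with any linear MDS storage. For $K,M\ge3$ and a suitable $t$, other parameters lower the threshold, the upload and the download together, at the earlier order of server computation. The gains in threshold and download carry over to Fully Private Matrix Multiplication (FPMM). Over every sufficiently large finite field, we obtain the threshold $9(LK+LM)+K+S+T-2$ with an arbitrarily small relative increase in storage.
\end{abstract}

\begin{IEEEkeywords}
Distributed matrix multiplication, MDS-coded storage, colluding servers, recovery threshold, field trace.
\end{IEEEkeywords}

\section{Introduction}
Spreading a large matrix product over many servers shortens the computation, but it exposes the data to those servers and makes the user wait for the slow ones. Coding addresses both problems. Its efficiency is measured by the \emph{recovery threshold}, the number of responses needed for decoding, at given storage and communication costs.

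We consider two problems formulated by Zhu, Li and Li \cite{ZLL}. In Private and Secure Matrix Multiplication (PSMM), $N$ servers hold a library $\bB^{(1)},\ldots,\bB^{(V)}$ in $(N,K)$ MDS-coded form. A master wants $\bA\bB^{(\theta)}$, where its matrix $\bA$ must be hidden from any $S$ servers and the index $\theta$ from any $T$ servers. In Fully Private Matrix Multiplication (FPMM), both factors are chosen privately from coded libraries.

For partitioning parameters $L,M$, the PSMM strategy of \cite[Theorem 2]{ZLL} sends each server a fraction $1/(LK)$ of the size of $\bA$ and receives a fraction $1/(LM)$ of the size of the product. Its recovery threshold is
\begin{align}
P_0=\min\{&(L+1)(KM+K+T-1)+S-K-T,\notag\\
&(M+1)(LK+S)+K+T-S-2,\notag\\
&2LKM+K+S+T-2\}.\notag
\end{align}
Expanding the three terms gives
\begin{equation}\label{eq:old}
P_0\ge LKM+LK+K+S+T-2.
\end{equation}

The main contribution of this paper is to remove the cubic term $LKM$. The storage code of \cite{ZLL} cuts each matrix into $K$ blocks, whereas ours cuts each \emph{entry} into $K$ subfield symbols. Write $1/a$ and $1/b$ for the upload and download fractions per server, and put
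\begin{equation}\label{eq:new}
P^*=a+b+K+S+T-2.
\end{equation}
Assuming that $N$ is at least the stated threshold, we prove the following.
\begin{itemize}
\item The threshold $P^*$ is achievable over $\F_{q^t}$ if $q\ge N$, $t\ge2$, and $K,a,b$ divide $t$ (Theorem \ref{thm:main}). For $(a,b)=(LK,LM)$, this replaces $LKM$ in \eqref{eq:old} by $LM$, although each server computes more than in \cite{ZLL}.
\item If $V\ge4(P^*)^4$, no linear strategy has a smaller threshold, whatever the field, the matrix dimensions and the linear MDS code (Theorem \ref{thm:converse}).
\item Over every sufficiently large finite field, including prime fields, $9(a+b)+K+S+T-2$ is achievable with $1+\epsilon$ times the storage (Theorem \ref{thm:all}).
\item Let $K,M\ge3$ and $a=b=t=K\lfloor LM/2\rfloor$. At the same order of server computation as \cite{ZLL}, the threshold is below $P_0$, and the upload and download fall by factors of at least $M/3$ and $K/3$. The gains in threshold and download also hold for FPMM (Theorem \ref{thm:fpmm} and Section \ref{sec:comp}).
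\end{itemize}

\subsection{Related Work}
\subsubsection*{Private and Secure Matrix Multiplication}
Replicated libraries were studied in \cite{CT,ASK,YA,ZL}, and the last two works obtain subcubic thresholds from fast matrix multiplication. MDS-coded libraries were treated in \cite{LH} without collusion and in \cite{ZLL} with collusion. Later polynomial codes for secure multiplication \cite{KT,HTWB,BDT} refine the choice of exponents. They are linear over the field of the data, and Lemma \ref{lem:barrier} shows that such methods stay cubic on the storage of \cite{ZLL} when the inner dimension is large. The work \cite{AN}, on correlated libraries, also mentions recent Reed--Solomon (RS) schemes for coded libraries, which we have not been able to consult.

The closest construction is that of Jia and Jafar \cite{JJ}. They use cross-subspace alignment for Private Information Retrieval (PIR) from secure coded storage, and obtain thresholds of the additive form \eqref{eq:new} for a \emph{batch} of products coded together. Our queries follow their idea, and our strategy can be viewed as a batch strategy applied to the Galois conjugates of a single product. For $K=1$, \eqref{eq:new} is the value given by their PIR rate, so our interest is in $K\ge2$.

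\subsubsection*{Subfields and Traces}
Sharing an extension-field secret by subfield shares is known in multiparty computation \cite{CCHC}; see \cite{KPKK} for a recent treatment. Downloading traces comes from the repair of RS codes \cite{GW}. It has been used for secure multiplication \cite{FTP}, where the uploads remain in the large field, and for PIR \cite{KDKW}. We combine these ideas so that storage, upload and download each use their own subfield, and prove a matching lower bound.

\subsubsection*{Notation}
We write $[n]=\{1,\ldots,n\}$. A set used as a subscript denotes a tuple of random variables or a sum of subspaces, according to context. Maps on a ring act on matrices entrywise.

\section{Problem Formulations}
\subsection{Private and Secure Matrix Multiplication}
Let $\bA\in\F^{\lambda\times\omega}$ and $\bB^{(v)}\in\F^{\omega\times\gamma}$ for a finite field $\F$, and let $K,S,T,a,b$ be positive integers. Server $i$ stores $\mc E_i$, of size $V\omega\gamma/K$ symbols of $\F$. The only other requirement on the storage, as in \cite{ZLL}, is that any $K$ servers determine the library.

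The master sends server $i$ a share $\widetilde\bA_i$, computed from $\bA$ and random masks, and a query $\mc Q_i$, computed from $\theta$ and separate randomness. The response $\bY_i$ is a function of $(\widetilde\bA_i,\mc Q_i,\mc E_i)$. Taking $\bA$, $\theta$ and the library independent and uniform, we require the following.
\begin{itemize}
\item \textbf{Privacy:} $I(\theta;\mc Q_{\mc T},\widetilde\bA_{\mc T},\mc E_{\mc T},\bY_{\mc T})=0$ if $|\mc T|\le T$.
\item \textbf{Secrecy:} $I(\bA;\mc Q_{\mc S},\widetilde\bA_{\mc S},\mc E_{\mc S},\bY_{\mc S})=0$ if $|\mc S|\le S$.
\item \textbf{Correctness:} Any $P$ responses determine $\bA\bB^{(\theta)}$.
\end{itemize}

In an \emph{$(a,b)$-strategy}, each share has size at most $\lambda\omega/a$ symbols and each response at most $\lambda\gamma/b$ symbols. The total upload and download are denoted by $U$ and $D$. The complexities of encoding, server computation and decoding are denoted by $C_{\bA}$, $C_s$ and $C_d$. Following \cite{ZLL}, we neglect query costs and other costs that do not scale with the matrices. Over $\F=\F_{q^t}$ we count $t$ operations in $\F_q$ as one operation in $\F$. This is the price of an addition in $\F$, so the convention does not favor our strategies.

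\subsection{Fully Private Matrix Multiplication}
Here the servers also store a library $\bA^{(1)},\ldots,\bA^{(R)}\in\F^{\lambda\times\omega}$ in $(N,K)$ MDS-coded form. The master sends independently generated queries for two indices $\theta_{\bA}$ and $\theta_{\bB}$, and decodes $\bA^{(\theta_{\bA})}\bB^{(\theta_{\bB})}$ from any $P$ responses. The view of any $T_{\bA}$ servers must be independent of $\theta_{\bA}$, and that of any $T_{\bB}$ servers independent of $\theta_{\bB}$, where $T_{\bA},T_{\bB}\ge1$.

\section{Computation Strategy for PSMM}\label{sec:psmm}
Let $\F=\F_{q^t}=\F_q(\beta)$ with $q\ge N$ and $t\ge2$, and fix distinct $\alpha_1,\ldots,\alpha_N\in\F_q$. For $d\mid t$, let $\K_d$ be the subfield with $[\F:\K_d]=d$, let $\Tr_d:\F\to\K_d$ be the trace, and let $m_d(x)$ be the minimal polynomial of $\beta$ over $\K_d$. Then $m_d$ has degree $d$, has no root in $\F_q$, and satisfies $m_d'(\beta)\ne0$. Each element of $\F$ is the value at $\beta$ of a unique polynomial over $\K_d$ of degree less than $d$. An element of $\K_d$ has the size of $1/d$ symbols of $\F$. We assume that $K,a,b$ divide $t$.

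\subsection{MDS-Coded Storage for PSMM}\label{sec:storage}
Let $e^{(v)}(x)$ be the polynomial with coefficients in $\K_K^{\omega\times\gamma}$ such that
\begin{equation}\label{eq:storage}
\deg e^{(v)}<K,\qquad e^{(v)}(\beta)=\bB^{(v)}.
\end{equation}
Server $i$ stores $\mc E_i=\{e^{(v)}(\alpha_i):v\in[V]\}$. This is an $(N,K)$ RS code over $\K_K$, so it has the required size and the MDS property. It does not depend on $a,b,S,T$.

\subsection{General Construction for PSMM}\label{sec:construction}
Decoding rests on the following form of trace repair \cite{GW,FTP}.

\begin{Lemma}\label{lem:trace}
Let $d\mid t$ and $g(x)=\bC/(x-\beta)+u(x)$, where $\bC$ is a matrix over $\F$ and $u$ is a matrix polynomial over $\F$ of degree less than $\Delta$. There is a matrix polynomial $G$ over $\K_d$ of degree less than $d+\Delta$ with $G(\beta)=m_d'(\beta)\bC$ and
\[
G(\alpha)=m_d(\alpha)\Tr_d(g(\alpha)),\qquad\forall\,\alpha\in\F_q.
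\]
\end{Lemma}
\begin{IEEEproof}
Let $\sigma$ range over the Galois group of $\F/\K_d$, so that $m_d(x)=\prod_\sigma(x-\sigma(\beta))$. Obtain $\bar u$ by applying $\Tr_d$ to the coefficients of $u$, and set
\[
G(x)=\sum_\sigma\sigma(\bC)\frac{m_d(x)}{x-\sigma(\beta)}+m_d(x)\bar u(x).
\]
This polynomial has degree less than $d+\Delta$. The group permutes the terms of the sum, so the coefficients of $G$ lie in $\K_d$. Every $\sigma$ fixes $\alpha\in\F_q$, which gives the formula for $G(\alpha)$. At $x=\beta$, only the term with $\sigma=\mathrm{id}$ survives.
\end{IEEEproof}

Write $\bA=f_0(\beta)$, with $f_0$ over $\K_a$ of degree less than $a$. The master draws independent uniform masks $\mathbf Z_s\in\K_a^{\lambda\times\omega}$ and $z_{v,s}\in\F$, and forms
\begin{align}
f(x)&=f_0(x)+m_a(x)\sum_{s=1}^S\mathbf Z_sx^{s-1},\label{eq:share}\\
\phi^{(v)}(x)&=\frac{\mathbf 1\{v=\theta\}}{x-\beta}+\sum_{s=1}^Tz_{v,s}x^{s-1}.\label{eq:query}
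\end{align}
It sends $\widetilde\bA_i=f(\alpha_i)$ and $\mc Q_i=\{\phi^{(v)}(\alpha_i):v\in[V]\}$. Server $i$ returns
\begin{equation}\label{eq:response}
\bY_i=\Tr_b\Big(\widetilde\bA_i\sum_{v=1}^V\phi^{(v)}(\alpha_i)e^{(v)}(\alpha_i)\Big).
\end{equation}

We have $f(\beta)=\bA$ and $\deg f\le a+S-1$. Together with \eqref{eq:storage}, this gives
\[
f(x)\sum_{v=1}^V\phi^{(v)}(x)e^{(v)}(x)=\frac{\bA\bB^{(\theta)}}{x-\beta}+u(x),
\]
where $u$ is a polynomial of degree at most $a+K+S+T-3$. By Lemma \ref{lem:trace}, the matrices $m_b(\alpha_i)\bY_i$ are evaluations of a polynomial $G$ of degree less than $P^*$. The master interpolates $G$ from any $P^*$ responses and outputs
\[
\bA\bB^{(\theta)}=G(\beta)/m_b'(\beta).
\]
This argument uses only \eqref{eq:storage}, and remains valid if the coefficients of $e^{(v)}$ lie outside $\K_K$.

\begin{Example}
Let $K=L=M=S=T=2$, so that $P_0=18$. Take $a=b=t=4$ and $q=2^8$. The data have $32$-bit entries, the stored matrices have $16$-bit entries, and the shares and responses have $8$-bit entries. Here $\deg f\le5$, $\deg u\le7$ and $\deg G\le11$. Thus $12$ responses suffice, with the same storage and communication per server as in \cite{ZLL}.
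\end{Example}

\subsection{Secrecy and Privacy Analysis}
\begin{Theorem}\label{thm:privacy}
The strategy \eqref{eq:share}--\eqref{eq:response} satisfies the secrecy and privacy constraints.
\end{Theorem}
\begin{IEEEproof}
For any $S$ servers, the matrix $(m_a(\alpha_i)\alpha_i^{s-1})_{i,s}$ is an invertible diagonal matrix times a Vandermonde matrix over $\K_a$. Their shares are therefore uniform for every value of $\bA$. Likewise, by \eqref{eq:query}, the queries of any $T$ servers are uniform for every $\theta$. The pair $(\bA,\widetilde\bA_{[N]})$, the pair $(\theta,\mc Q_{[N]})$ and the library are mutually independent, and each response is a function of the rest of its server's view. Both mutual informations are thus zero.
\end{IEEEproof}

\subsection{Complexity Analysis}
Put $\ell(k)=k(\log k)^2\log\log k$. Evaluation at $k$ points, interpolation, multiplication and division with remainder for polynomials of degree less than $k$ take $O(\ell(k))$ field operations \cite[Chapters 8--10]{vzGG}.

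\begin{Theorem}\label{thm:main}
Let $\F=\F_{q^t}$ with $q\ge N\ge P^*$ and $t\ge2$, and let $K,a,b$ divide $t$. The proposed PSMM strategy achieves
\begin{align*}
\text{Recovery Threshold:}&\quad P=a+b+K+S+T-2,\\
\text{Upload and Download:}&\quad(U,D)=\Big(\frac{\lambda\omega N}{a},\frac{\lambda\gamma P}{b}\Big).
\end{align*}
If $a=b=t=n$, it also achieves
\begin{align*}
\text{Encoding Complexity:}&\quad C_{\bA}=O(\lambda\omega\,\ell(N)/n),\\
\text{Server Computation:}&\quad C_s=O(V\omega\gamma/K+\lambda\omega\gamma/n),\\
\text{Decoding Complexity:}&\quad C_d=O(\lambda\gamma\,\ell(P)/n).
\end{align*}
\end{Theorem}
\begin{IEEEproof}
The threshold was obtained in Section \ref{sec:construction}. Shares have entries in $\K_a$ and responses in $\K_b$, which gives $U$ and $D$.

Let $a=b=t=n$, so that $\K_n=\F_q$, and represent $\F$ as $\F_q[x]/(m_n)$. The coefficients of $f_0$ are then the coordinates of $\bA$, and encoding takes $O(\ell(N))$ operations in $\F_q$ per entry. Decoding an entry takes a rescaling, an interpolation, a reduction modulo $m_n$ and a multiplication by a constant, which is $O(\ell(P))$ operations.

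Since $\widetilde\bA_i$ is now over $\F_q$,
\[
\bY_i=\widetilde\bA_i\sum_{v=1}^V\Tr_n\big(\phi^{(v)}(\alpha_i)e^{(v)}(\alpha_i)\big).
\]
A stored entry has $n/K$ coordinates over $\F_q$, and $e\mapsto\Tr_n(\phi^{(v)}(\alpha_i)e)$ is a linear form in them. The sum thus takes $O(V\omega\gamma n/K)$ operations in $\F_q$, and the product takes $O(\lambda\omega\gamma)$. Dividing all counts by $n$ completes the proof.
\end{IEEEproof}

\subsection{Extension to All Large Fields}
When $\F$ lacks suitable subfields, digit expansions can replace them at a constant-factor loss.

\begin{Theorem}\label{thm:all}
Fix $N,K,S,T,a,b,\omega$ and $\epsilon>0$, and suppose that
\[
P=9(a+b)+K+S+T-2\le N.
\]
Over every sufficiently large finite field $\F$, there is an $(a,b)$-strategy with threshold $P$ in which each server stores at most $(1+\epsilon)V\omega\gamma/K$ symbols and any $K$ servers determine the library.
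\end{Theorem}
\begin{IEEEproof}
Let $n=9abK$ and $|\F|=p^s$ with $p$ prime. Represent elements of $\F$ by polynomials in $y$ over $\F_p$ of degree less than $s$. We choose an integral domain $\Lambda$ with its natural surjection $\chi:\Lambda\to\F$, a base $\rho\in\Lambda$, a set of digits, points $\alpha_i\in\Lambda$, and a homomorphism $\psi:\Lambda\to\F_q$.
\begin{itemize}
\item If $s\ge\log_2p$, take $\Lambda=\F_p[y]$, $d=\lceil s/n\rceil$ and $\rho=y^d$. The digits are the polynomials of degree less than $d$, and the $\alpha_i$ are distinct polynomials of degree less than $N$. Let $\psi$ be reduction modulo an irreducible polynomial of degree $2d$.
\item If $s<\log_2p$, take $\Lambda=\mathbb Z[y]$, $\rho=\lceil p^{1/n}\rceil$ and $\alpha_i=i$. The digits are the polynomials of degree less than $s$ with coefficients in $[0,\rho)$. Let $\psi$ be reduction modulo a prime between $\omega ns\rho^2$ and $2\omega ns\rho^2$, and then modulo an irreducible polynomial of degree $2s$.
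\end{itemize}
As $|\F|\to\infty$, we have $s\to\infty$ in the first case, and $p\to\infty$ with $\log s=o(\log p)$ in the second. In both cases:
\begin{enumerate}
\item every element of $\F$ is $\chi(\sum_{j<n}d_j\rho^j)$ for some digits $d_j$;
\item $\psi$ is injective on the sums of at most $\omega n$ products of two digits, and, for large $\F$, on the $\alpha_i$;
\item $\log q\le(4+o(1))\log|\F|/n$;
\item a sum $\sum_{k<K}d_k\alpha_i^k$ takes at most $|\F|^{(1+o(1))/n}$ values, the two cases giving the bounds $p^{d+KN}$ and $(KN^K\rho)^s$.
\end{enumerate}

Let $\F'=\F_{q^{2n}}=\F_q(\beta)$. By 3), $|\F'|\le|\F|^9$ for large $\F$. For a matrix $\bA$ over $\F$, let $\widehat\bA(x)$ be its digit polynomial from 1), and put $\bA'=\psi(\widehat\bA)(\beta)$. Since $\deg(\widehat\bA\widehat\bB)<2n$, the product $\bA'\bB'$ determines $\psi(\widehat\bA\widehat\bB)$. By 2) it determines $\widehat\bA\widehat\bB$, and hence $\bA\bB=\chi((\widehat\bA\widehat\bB)(\rho))$.

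For each library matrix, write $\widehat\bB(x)=\sum_{j<n/K}x^{Kj}e_j(x)$ with $\deg e_j<K$, and let server $i$ store all the $e_j(\alpha_i)$. The storage bound follows from 4), and any $K$ servers can interpolate the $e_j$. The polynomial $e(x)=\sum_j\beta^{Kj}\psi(e_j)(x)$ satisfies \eqref{eq:storage} for $\bB'$, and server $i$ can compute $e(\psi(\alpha_i))$.

We now run the strategy of Section \ref{sec:construction} over $\F'$, with input $\bA'$, points $\psi(\alpha_i)$ and parameters $(9a,9b)$. Its threshold is $P$, and the proof of Theorem \ref{thm:privacy} applies. It is an $(a,b)$-strategy over $\F$ because $|\F'|\le|\F|^9$.
\end{IEEEproof}

\section{Optimality Among Linear Strategies}
\subsection{Linear Strategies}
Let $\Bbbk$ be any subfield of $\F$. In this section, linear forms, dimensions and tensor products are over $\Bbbk$. Let $\mc W$ be the space of linear forms in one library matrix. Let $\Omega$ be the space of linear forms in $\bA$ and a uniform mask vector over $\Bbbk$, and let $\mc X\subseteq\Omega$ consist of the forms in $\bA$ alone. Let $\mc C\subseteq\mc X\otimes\mc W$ be the space of linear forms in the product $\bA\bB$, and let $\mc C_v\subseteq\Omega\otimes\mc W^V$ be its copy for $\bB^{(v)}$.

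\begin{Definition}\label{def:linear}
An $(a,b)$-strategy is \emph{linear over $\Bbbk$} if the following hold.
\begin{itemize}
\item For each library matrix, server $i$ stores the values of a fixed subspace $\mc W_i$, and $\mc W$ is the direct sum of any $K$ of these subspaces.
\item The share $\widetilde\bA_i$ gives the values of a fixed subspace $\mc U_i\subseteq\Omega$ with $\dim\mc U_i\le\dim\mc X/a$.
\item The query $\mc Q_i$ specifies a subspace $\mc Y_i\subseteq\mc U_i\otimes\mc W_i^V$ with $\dim\mc Y_i\le\dim\mc C/b$, whose values form the response.
\item We always have $\mc C_\theta\subseteq\sum_{i\in\mc P}\mc Y_i$ when $|\mc P|=P$.
\end{itemize}
\end{Definition}

The definition allows any partitioning, any number of products per server, any discrete query distribution, and decoding coefficients that depend on the queries. The strategy of \cite{ZLL} is linear over $\F$, and that of Theorem \ref{thm:main} is linear over $\F_q$.

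For a subspace $\mc M\subseteq\Omega$, put $\xi(\mc M)=1-\dim(\mc X\cap\mc M)/\dim\mc X$. We need three facts from linear algebra.

\begin{Lemma}\label{lem:product}
The image of $\mc C$ in $(\Omega/\mc M)\otimes\mc W$ has dimension at least $\xi(\mc M)\dim\mc C$.
\end{Lemma}
\begin{IEEEproof}
The pairing $\langle\mathbf H,\mathbf H'\rangle=\Tr_{\F/\Bbbk}(\sum_{i,j}H_{ij}H'_{ij})$ identifies $\mc X$ with $\F^{\lambda\times\omega}$ and $\mc C$ with $\F^{\lambda\times\gamma}$. It satisfies $\langle\mathbf H,\bA\bB\rangle=\langle\mathbf H\bB^\top,\bA\rangle$. So if $\mathbf H$ lies in the kernel $\mc C\cap(\mc M\otimes\mc W)$, then $\mathbf H\bB^\top\in\mc X\cap\mc M$ for every $\bB$.

Let the columns of all such $\mathbf H$ span an $\F$-space $\mc R$ of $\F$-dimension $r$. The kernel has dimension at most $(r/\lambda)\dim\mc C$. Sums of the matrices $\mathbf H\bB^\top$ give every $\lambda\times\omega$ matrix with columns in $\mc R$. Hence $r/\lambda\le1-\xi(\mc M)$.
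\end{IEEEproof}

\begin{Lemma}\label{lem:random}
Let $\mc Y$ be a fixed subspace of $\mc H^V$, and let $\Theta$ be a uniform $\mu$-subset of $[V]$. The vectors of $\mc Y$ supported on $\Theta$ form a space of expected dimension at most $(\mu/V)\dim\mc Y$.
\end{Lemma}
\begin{IEEEproof}
Fix an echelon basis of $\mc Y$. The leading position of a nonzero vector supported on $\Theta$ is a pivot in one of the blocks indexed by $\Theta$. The dimension is thus at most the number of these pivots. Each pivot is counted with probability $\mu/V$.
\end{IEEEproof}

\begin{Lemma}\label{lem:sum}
Suppose that subspaces $\mc H_j\subseteq\mc H$ satisfy $\sum_j\dim(\mc H_j\cap\mc G)\le\tau\dim\mc G$ for every subspace $\mc G\subseteq\mc H$. Then the subspaces $\mc H_j^d\subseteq\mc H^d$ have the same property for every $d$.
\end{Lemma}
\begin{IEEEproof}
For $\mc G\subseteq\mc H^d$, let $\mc G_1\subseteq\mc H$ and $\mc G_2\subseteq\mc H^{d-1}$ be the image and kernel of its first projection. Then
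\[
\dim(\mc H_j^d\cap\mc G)\le\dim(\mc H_j\cap\mc G_1)+\dim(\mc H_j^{d-1}\cap\mc G_2).
\]
Sum over $j$ and use induction on $d$.
\end{IEEEproof}

\subsection{Lower Bound on the Recovery Threshold}
Privacy forces many linear relations among the interference terms of the responses, while small shares limit the number of these relations. We prove the first statement with conditionally independent copies, a device familiar from information inequalities \cite{ZY}. For the second we use a filtration of Harder--Narasimhan type \cite{HN}.

\begin{Theorem}\label{thm:converse}
If $V\ge4(P^*)^4$, every $(a,b)$-strategy that is linear over a subfield of $\F$ has $P\ge a+b+K+S+T-2$.
\end{Theorem}
\begin{IEEEproof}
Suppose that $P<P^*$. Keep $P$ servers, and add dummy servers with constant queries and $\mc W_i=\mc U_i=\mc Y_i=0$ until there are $P^*-1$. Privacy, secrecy and decoding are preserved, and the sum of any $K$ of the $\mc W_i$ is still direct. Partition the servers into sets $\mc S,\mc T,\mc K,\mc J$ of sizes $S$, $T-1$, $K-1$ and $J=a+b-1$. Put $\delta=\dim\mc C/b$, $\mu=2(P^*)^2$ and
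\begin{equation}\label{eq:eps}
\varepsilon=\frac{T-1}{\mu}+\frac{(K-1+J)\mu}{V}<\frac1{P^*}.
\end{equation}

\subsubsection*{Copying the queries}
Draw distinct indices $\theta_1,\ldots,\theta_\mu$ uniformly, and call their set $\Theta$. Independently draw $\mc Q_{\mc T}$, whose law does not depend on the index. Given these, draw $\mu$ independent tuples of queries. The $k$-th tuple has the law for index $\theta_k$, conditioned on this value of $\mc Q_{\mc T}$.

Let $\mc Y_i^*$ be the sum of the $\mu$ response spaces of server $i$. Then $\dim\mc Y_i^*\le\mu\delta$ for all $i$, $\dim\mc Y_i^*\le\delta$ for $i\in\mc T$, and
\begin{equation}\label{eq:decode}
\bigoplus_{v\in\Theta}\mc C_v\subseteq\sum_i\mc Y_i^*.
\end{equation}
By privacy for $\mc T\cup\{i\}$, the law of $\mc Q_i$ given $\mc Q_{\mc T}$ does not depend on the index. Therefore each single $\mc Y_i^*$ is independent of $\Theta$.

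\subsubsection*{Counting relations}
A \emph{relation} among subspaces is a tuple of vectors, one from each, with sum zero. The dimension of the space of relations is the sum of the dimensions minus the dimension of the sum.

Let $\pi$ set the library blocks in $\Theta$ to zero, and put $\mc W'=(\mc W/\mc W_{\mc K})^V$. For $j\in\mc J$, let $\mc Y_j'$ be the image of $\pi\mc Y_j^*$ in $\mc U_j\otimes\mc W'$. For a fixed subspace $\mc M\supseteq\mc U_{\mc S}$, let $\nu(\mc M)$ be the dimension of the space of relations among the images of the $\mc Y_j'$ in $(\Omega/\mc M)\otimes\mc W'$. We claim that
\begin{equation}\label{eq:many}
\mathbb E\,\nu(\mc M)\ge(b\,\xi(\mc M)-\varepsilon)\mu\delta.
\end{equation}

Let a bar denote reduction modulo $\mc M\otimes\mc W^V$. Then $\bar{\mc Y}_i^*=0$ for $i\in\mc S$. By \eqref{eq:decode} and Lemma \ref{lem:product}, the space $\sum_{i\in\mc K\cup\mc J}\bar{\mc Y}_i^*$ meets $\ker\pi$ in dimension at least $(\mu b\,\xi(\mc M)-T+1)\delta$. On the other hand, by Lemma \ref{lem:random}, applying $\pi$ lowers the dimension of each $\bar{\mc Y}_i^*$ by at most $\mu^2\delta/V$ in expectation. So the relations $(y_i)$ among the spaces $\pi\bar{\mc Y}_i^*$, $i\in\mc K\cup\mc J$, have expected dimension at least the right side of \eqref{eq:many}.

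Reducing such a relation modulo $(\Omega/\mc M)\otimes\mc W_{\mc K}^V$ gives a relation counted by $\nu(\mc M)$. This map is injective. Indeed, if the image is zero, then $y_j=0$ for $j\in\mc J$, because $\mc W_j\cap\mc W_{\mc K}=0$. The remaining $y_i$ then vanish because the sum $\mc W_{\mc K}$ is direct. This proves \eqref{eq:many}.

\subsubsection*{Filtering the shares}
Put $w(\mc M)=\sum_{j\in\mc J}\dim(\mc U_j\cap\mc M)$. Starting from $\mc M_0=\mc U_{\mc S}$, choose $\mc M_h\supsetneq\mc M_{h-1}$ to maximize
\[
\tau_h=\frac{w(\mc M_h)-w(\mc M_{h-1})}{\dim\mc M_h-\dim\mc M_{h-1}},
\]
until $\Omega$ is reached. This chain does not depend on the queries. The ratio from $\mc M_{h-1}$ to $\mc M_{h+1}$ is a weighted average of $\tau_h$ and $\tau_{h+1}$, so $\tau_{h+1}\le\tau_h$.

Let $x_h=\xi(\mc M_{h-1})-\xi(\mc M_h)\ge0$. Secrecy gives $\mc X\cap\mc M_0=0$. Moreover, $x_h\dim\mc X\le\dim\mc M_h-\dim\mc M_{h-1}$ and $w(\Omega)\le J\dim\mc X/a$. Hence
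\begin{equation}\label{eq:upload}
\sum_hx_h=1,\qquad\sum_h\tau_hx_h\le\frac Ja.
\end{equation}

For $\mc Y\subseteq\Omega\otimes\mc W'$, let $\gr_h\mc Y$ be the image of $\mc Y\cap(\mc M_h\otimes\mc W')$ in $(\mc M_h/\mc M_{h-1})\otimes\mc W'$. Put $\mc Y'=\sum_j\mc Y_j'$ and $d_h=\sum_j\dim\gr_h\mc Y_j'$.

Let $\mc H_j$ be the image of $\mc U_j\cap\mc M_h$ in $\mc M_h/\mc M_{h-1}$. For a subspace $\mc G=\mc M/\mc M_{h-1}$ of this quotient, the choice of $\mc M_h$ gives
\[
\sum_j\dim(\mc H_j\cap\mc G)=w(\mc M)-w(\mc M_{h-1})\le\tau_h\dim\mc G.
\]
Since $\gr_h\mc Y_j'\subseteq(\mc H_j\otimes\mc W')\cap\gr_h\mc Y'$, Lemma \ref{lem:sum} yields $d_h\le\tau_h\dim\gr_h\mc Y'$. Set $c_h=1-1/\tau_h$ if $\tau_h>1$, and $c_h=0$ otherwise. Then
\[
\nu(\mc M_{k-1})=\sum_{h\ge k}(d_h-\dim\gr_h\mc Y')\le\sum_{h\ge k}c_hd_h.
\]
The numbers $\eta_h=\mathbb E\,d_h/(\mu\delta)$ satisfy $\sum_h\eta_h\le J$. By \eqref{eq:many}, for every $k$,
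\begin{equation}\label{eq:tails}
b\sum_{h\ge k}x_h\le\sum_{h\ge k}c_h\eta_h+\varepsilon.
\end{equation}

\subsubsection*{Combining the bounds}
Let $g_0=0$ and, for $h\ge1$,
\[
g_h=\max\Big\{0,\frac{(a+b)^2-a^2\tau_h}{b^2}\Big\}.
\]
This sequence is nondecreasing and at most $(a+b)^2/b^2$. If $\tau_h>1$, then $1/\tau_h+c_h=1$, and the Cauchy--Schwarz inequality gives $(a+b)^2\le a^2\tau_h+b^2/c_h$. Thus $g_hc_h\le1$ for all $h$. Multiplying \eqref{eq:tails} by $g_k-g_{k-1}$ and summing over $k$ gives
\[
b\sum_hg_hx_h\le J+\frac{(a+b)^2}{b^2}\varepsilon.
\]
Together with \eqref{eq:upload}, this yields
\begin{align*}
(a+b)^2&\le\sum_hx_h(a^2\tau_h+b^2g_h)\\
&\le(a+b)J+(a+b)^2\varepsilon/b.
\end{align*}
As $J=a+b-1$, we get $\varepsilon\ge b/(a+b)\ge1/P^*$, contrary to \eqref{eq:eps}.
\end{IEEEproof}

\begin{Remark}
The order $a+b$ is necessary even without linearity, provided that $\omega\ge\min\{\lambda,\gamma\}$. Any $P$ shares determine $\bA\bB$ for every $\bB$, so they determine $\bA$, and $P\ge a$. Every $\lambda\times\gamma$ matrix occurs as a product, so $P\ge b$.
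\end{Remark}

\section{Computation Strategy for FPMM}
Let $\F=\F_{q^n}$, and store both libraries as in Section \ref{sec:storage}, with polynomials $\tilde e^{(r)}$ and $e^{(v)}$. The master builds independent queries $\tilde\phi^{(r)}$ and $\phi^{(v)}$ as in \eqref{eq:query}, for $(\theta_{\bA},T_{\bA})$ and $(\theta_{\bB},T_{\bB})$ respectively. Server $i$ computes
\begin{align*}
\widetilde\bA_i&=m_n(\alpha_i)\Tr_n\Big(\sum_r\tilde\phi^{(r)}(\alpha_i)\tilde e^{(r)}(\alpha_i)\Big),\\
\widetilde\bB_i&=m_n(\alpha_i)\Tr_n\Big(\sum_v\phi^{(v)}(\alpha_i)e^{(v)}(\alpha_i)\Big),
\end{align*}
and returns $\widetilde\bA_i\widetilde\bB_i\in\F_q^{\lambda\times\gamma}$.

\begin{Theorem}\label{thm:fpmm}
Let $\F=\F_{q^n}$ with $n\ge2$ and $K\mid n$, and suppose that $q\ge N\ge P$, where
\[
P=2n+2K+T_{\bA}+T_{\bB}-3.
\]
The proposed FPMM strategy is private and has threshold $P$, download $D=\lambda\gamma P/n$, decoding complexity $O(\lambda\gamma\,\ell(P)/n)$ and server computation
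\[
C_s=O\Big(\frac{R\lambda\omega+V\omega\gamma}{K}+\frac{\lambda\omega\gamma}{n}\Big).
\]
\end{Theorem}
\begin{IEEEproof}
Apply Lemma \ref{lem:trace} with $\Delta=K+T_{\bA}-1$. It gives $\widetilde\bA_i=F(\alpha_i)$, where $\deg F\le n+K+T_{\bA}-2$ and $F(\beta)=m_n'(\beta)\bA^{(\theta_{\bA})}$. Similarly, $\widetilde\bB_i=H(\alpha_i)$, where $\deg H\le n+K+T_{\bB}-2$ and $H(\beta)=m_n'(\beta)\bB^{(\theta_{\bB})}$. Any $P$ responses determine $FH$, and $F(\beta)H(\beta)/m_n'(\beta)^2$ is the desired product.

Any $T_{\bA}$ queries for the first library are uniform for every $\theta_{\bA}$, and likewise for the second. The two families are generated independently, so privacy follows as in Theorem \ref{thm:privacy}. The operation counts are those in the proof of Theorem \ref{thm:main}, with one more sum for the first library.
\end{IEEEproof}

\section{Comparisons with Related Works}\label{sec:comp}
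\subsection{Comparison at Equal Communication per Server}
Take $(a,b)=(LK,LM)$. By \eqref{eq:old}, Theorem \ref{thm:main} saves at least $LM(K-1)$ responses, so it improves on \cite{ZLL} for every $K\ge2$ and all $L,M,S,T$. Table \ref{tab:comp} gives examples. The threshold of Theorem \ref{thm:all} is below $P_0$ whenever $K,M\ge18$. In this comparison our servers compute more than those of \cite{ZLL}. Our fields are also larger, since \cite{ZLL} needs only $|\F|>N$.

\begin{table}[htbp]
\centering
\caption{Recovery thresholds at equal storage, upload and download per server.}\label{tab:comp}
\begin{tabular}{|c|c|c|c|}
\hline
$(K,L,M,S,T)$ & Degree $t$ & \cite{ZLL} & Theorem \ref{thm:main}\\ \hline
$(2,2,2,2,2)$ & 4 & 18 & 12\\
$(6,3,3,5,5)$ & 18 & 96 & 41\\
$(10,10,10,10,10)$ & 100 & 1218 & 228\\ \hline
\end{tabular}
\end{table}

The next lemma explains why a better choice of exponents in \cite{ZLL} cannot give this gain.

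\begin{Lemma}\label{lem:barrier}
Let $\omega\ge K^2\lambda$. Suppose that server $i$ stores $\sum_k\alpha_i^{K-k}\bB_k$ for the row blocks $\bB_1,\ldots,\bB_K$ of each library matrix, as in \cite{ZLL}. Then every $(a,b)$-strategy that is linear over $\F$ has $P\ge Kb$.
\end{Lemma}
\begin{IEEEproof}
Fix $\bA=[\bA_1\cdots\bA_K]$ so that the $K\lambda$ rows of its blocks are linearly independent. Fix the masks and queries, and set the undesired matrices to zero. Each response symbol is then a linear form applied to $\sum_k\alpha_i^{K-k}\bB_k$. The forms of $P$ servers span a space $\Phi$ of dimension at most $P\lambda\gamma/b$.

Now set all blocks except $\bB_k$ to zero. Linear decoding shows that each entry of $\mathbf X\mapsto\bA_k\mathbf X$ belongs to $\Phi$. These $K\lambda\gamma$ forms are independent, so $P\ge Kb$.
\end{IEEEproof}

\subsection{Comparison at Equal Order of Server Computation}
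The PSMM strategy of \cite{ZLL} has $U=\lambda\omega N/(LK)$, $D=\lambda\gamma P_0/(LM)$ and $C_s=O(V\omega\gamma/K+\lambda\omega\gamma/(LKM))$. Let $K,M\ge3$, and apply Theorem \ref{thm:main} with $a=b=t=n$, where
\[
n=K\lfloor LM/2\rfloor,\qquad LKM/3\le n\le LKM/2.
\]
The server computation has the same order, and \eqref{eq:old} gives $P\le P_0-LK$. The upload is smaller by a factor of at least $M/3$, and the download by a factor of at least $K/3$. The bounds on encoding and decoding complexity fall by the same respective factors. Over this field, the strategy therefore matches or improves every bound in \cite[Theorem 2]{ZLL}.

The FPMM threshold of \cite{ZLL} is $P_0$ with $S=K+T_{\bA}-1$ and $T=T_{\bB}$. With the same $n$, Theorem \ref{thm:fpmm} lowers it by at least $LK$ and reduces the download by a factor of at least $K/3$, again at the same order of server computation.

\section{Conclusion}
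Coding the subfield coordinates of matrix entries makes the costs of storage, upload and download add in the recovery threshold. Over suitable extension fields, the resulting threshold $a+b+K+S+T-2$ is exactly optimal among linear strategies for large libraries. The same order is achievable over every sufficiently large finite field with slightly more storage. We have not determined the exact optimum for nonlinear strategies, small fields, small libraries or FPMM.

\end{document}
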